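# Sample Complexity Bounds for Active Ranking from Multi-wise Comparisons That Are Mostly Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active ranking of $n$ items from $m$-wise comparisons that return the correct order with probability at least $q$ and an arbitrary order otherwise. Earlier work on this model needs $q>\frac12$. We treat every $q$. For $q\le\frac12$ the comparisons need not determine the ranking, so we also count the error-free pairwise comparisons, called verifications, that are needed to complete it.

Our main result is that any advantage $\gamma=q-1/m!>0$ over random guessing suffices. For fixed $m$, $O(\gamma^{-2}n\log n)$ comparisons reduce the number of verifications from $\Theta(n\log n)$ to $n\,\alpha(n)^{O(1)}$, where $\alpha$ is the inverse Ackermann function. The number of comparisons is optimal up to a constant factor. The number of verifications is within an additive $O(n)$ of the best that an always-correct algorithm can achieve with unlimited comparisons.

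We also establish two further sharp thresholds. A constant number of verifications suffices for approximate ranking exactly when $q>2^{1-m}$, and for exact ranking exactly when $q>1/(\lfloor m/2\rfloor+1)$. As a consequence, for $q=\frac12+\Delta$ and $m\ge4$, the ranking can be found with confidence $1-\delta$ and no verification from $O(\frac nm\log\frac n\delta+\frac1{\Delta^2}\log\frac1\delta)$ comparisons. The cost $\Delta^{-2}$, which is multiplicative for pairs and triples, becomes additive.

## 1 Introduction

### 1.1 Background and motivation

A multi-wise comparison shows $m$ items to a respondent, who returns their order (full-ranking feedback) or the best one (winner feedback). Ren, Liu and Shroff [18] asked how much such comparisons improve on pairwise ones when no parametric law is assumed for the errors. In their model an answer is correct with probability $q>\frac12$ and arbitrary otherwise. They found savings of up to a factor $m\log m$.

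The condition $q>\frac12$ is natural for pairs, where it says that the respondent beats a coin. For longer lists it is a strong requirement. A respondent who orders ten items perfectly one time in a hundred beats random guessing by a factor of about 36,000, and is still far outside the model.

Below $\frac12$, the usual tools fail. A majority vote may return a wrong order. Breaking answers into pairs may destroy their content: if half of the answers are correct and half are reversed, every pair looks like a fair coin. Once $q\le\frac1m$, comparing a new item with $m-1$ sorted pivots may leave all $m$ of its positions equally plausible.

We show that multi-wise comparisons remain useful all the way down to random guessing, and that $O(n\log n)$ of them are enough throughout this range. Thus, besides saving samples, they tolerate a majority of wrong answers, which no number of pairwise comparisons can do.

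### 1.2 Problem formulation

The items $[n]$ have an unknown true ranking $\pi$, also written $\succ$. Let $2\le m\le n$. An *instance* consists of $\pi$ and a distribution $D_S$ over answers for each set $S$ of at most $m$ items. A *comparison* of $S$ returns an independent sample from $D_S$. The instance has *accuracy* $q$ if each $D_S$ gives probability at least $q$ to the correct answer.

The learner knows $q$. The distributions $D_S$ are unknown and may depend on $S$ and $\pi$ in any way, but they are fixed before the learner starts. We write
$$t=\lfloor 1/q\rfloor,\qquad \gamma=q-q_0,$$
where the chance level $q_0$ is $1/m!$ for full-ranking feedback and $1/m$ for winner feedback.

When $q\le\frac12$, two different rankings can explain the same answers. We use the two standard remedies [5].

- In *list decoding*, the learner outputs a short list of rankings that contains $\pi$.
- In *semi-verified learning*, the learner may also request *verifications*, which are error-free pairwise comparisons, such as those of a costly expert. We count them separately. The word "comparison" always refers to the unreliable kind.

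Exact ranking asks for $\pi$ with probability at least $1-\delta$. An $\epsilon$-approximate ranking has at most $\epsilon n^2$ wrongly ordered pairs in expectation.

A family of rankings is *$t$-narrow* if it induces at most $t$ orders on every set of $m$ items. Let $f(n)=f_{m,t}(n)$ be the largest size of a $t$-narrow family on $n$ items. We write $\log$ for the binary logarithm. Unless stated otherwise, $m$ and $q$ are fixed and hidden constants may depend on them.

### 1.3 Main results

Table 1 covers every accuracy. Its four thresholds for full-ranking feedback coincide at $\frac12$ when $m=2$. For $m=10$ they are $\frac12$, $\frac16$, $\frac1{512}$ and $\frac1{3628800}$. The main result is Theorem 5. Complete proofs are in the supplementary material.

**Table 1:** Number of verifications needed, for small constant $\delta$ and $\epsilon$. Every upper bound uses $O(n\log n)$ comparisons. Every lower bound allows unlimited comparisons.

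| Feedback | Accuracy | Exact ranking | Approximate ranking |
|---|---|---|---|
| Full-ranking | $q>\frac12$ | $0$ [9, 18] | $0$ |
| | $\frac1{\lfloor m/2\rfloor+1}<q\le\frac12$ | at most $t-1$ | $O(1)$ |
| | $2^{1-m}<q\le\frac1{\lfloor m/2\rfloor+1}$ | $\Theta(n)$ | $O(1)$ |
| | $\frac1{m!}<q\le2^{1-m}$ | $\Theta(n+\log f(n))\le n\,\alpha(n)^{O(1)}$ | $\Theta(n)$ |
| | $q\le\frac1{m!}$ | $\Theta(n\log n)$ | $\Theta(n)$ |
| Winner | $q>\frac12$ | $0$ [9, 18] | $0$ |
| | $\frac1m<q\le\frac12$ | $\Theta(n)$ | $O(1)$ |
| | $q\le\frac1m$ | $\Theta(n\log n)$ | $\Theta(n)$ |

## 2 Related works

For pairwise comparisons with $q>\frac12$, Feige et al. [9] proved the $\Theta(n\log\frac n\delta)$ sorting bound, and Gu and Xu [13] found the leading constant. Error-free $m$-wise sorting goes back to Beigel and Gill [3]. For accuracy $\frac12+\Delta$, the bound of [18] is $O(\frac{n}{m\Delta^2}\log\frac n{m\delta})$. Parametric models [6, 20] allow most answers to be wrong, but they prescribe how the wrong answers are distributed.

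Bai and Coester [2] sort with "dirty" and "clean" pairwise comparisons. They use $O(\sum_i\log(2+e_i))$ clean ones, where $e_i$ counts the wrong dirty comparisons of item $i$. This bound is of order $n\log n$ when a constant fraction of the pairs is wrong, as can happen here. Oettershagen [16] studies top-$k$ selection with weak and strong oracles for item values.

Semi-verified learning is due to Charikar, Steinhardt and Valiant [5]. Meister and Valiant [15] recover most of $n$ Boolean values from a constant number of verified ones, when each respondent reports $r$ values and more than a $2^{-r}$ fraction of respondents is reliable. Section 4 is a counterpart of their result for rankings.

The function $f$ has been studied in combinatorics. Cheong, Goaoc and Nicaud [7] located its transitions between constant, polynomial and at least exponential growth. The threshold in Section 5 corresponds to the first of these. For $t=m!-1$, Raz [17] proved $\log f(n)=O(n)$ when $m=3$. For the same $t$, Cibulka and Kynčl [8] proved
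$$\log f(n)=\begin{cases}\Theta(n\log\alpha(n)),&m=4,\\ \Theta\big(n\,\alpha(n)^{(m-3)/2}\big),&m\ge5\text{ odd},\\ O\big(n\,\alpha(n)^{(m-4)/2}\log\alpha(n)\big),&m\ge6\text{ even}.\end{cases}\tag{1}$$

Fredman [10] proved that a ranking of $k$ items that is known to lie in a family $F$ can be found with $\log|F|+2k$ verifications. Combining these results already gives $\log f(n)+O(n)$ verifications if one first compares all $\binom nm$ sets repeatedly. Our main theorem reaches the same bound with $O(n\log n)$ comparisons. We know of no earlier near-linear sample bound in this model for $q\le\frac12$.

Our proofs borrow the following ideas: the hybrid argument [12], multiplicative updates from boosting [11], small families of interval partitions [1], exponential weights for search with lies [19], Bondy's separation argument [4], Sauer's induction [21], and one-inclusion prediction [14].

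## 3 Exact ranking from comparisons that beat random guessing

### 3.1 Full-ranking feedback

**Lower bound.** We state the lower bounds for both kinds of feedback together.

**Theorem 1.** *Suppose that on every instance of accuracy $q$, an algorithm finds $\pi$ with probability at least $1-\delta$, using at most $Q$ comparisons and $V$ verifications in expectation.*

*(a) With $\gamma_+=\max\{\gamma,0\}$, we have $3\gamma_+^2Q/q_0+V\ge(1-\delta)\log n!-1$.*

*(b) Under full-ranking feedback, $V\ge(1-\delta)\log f(n)-1$.*

*(c) If $q\le1/(\lfloor m/2\rfloor+1)$ under full-ranking feedback, or $q\le\frac12$ under winner feedback, then $V\ge(1-2\delta)\lfloor n/2\rfloor$.*

By (a), when $\gamma>0$ and $\delta\le\frac14$, even reducing the verifications to $\frac12\log n!$ takes $\Omega(\gamma^{-2}n\log n)$ comparisons, with a constant depending only on $m$.

**Upper bound.** We first replace the majority vote by a short list of answers.

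**Algorithm 1** Shortlist$(S,\xi)$

1. Compare $S$ a total of $\big\lceil\ln(1/\xi)\big/\big(2(q-\frac1{t+1})^2\big)\big\rceil$ times.
2. Return the answers whose frequency exceeds $\frac1{t+1}$.

Shortlist returns at most $t$ answers. Since $q>\frac1{t+1}$, Hoeffding's inequality shows that it misses the correct one with probability at most $\xi$.

The main subroutine needs only a weak property of the answers. A *score* assigns a number in $[-1,1]$ to each ordered tuple $\mathbf x$ of $m$ distinct items and each answer on their set. We require that, for every answer, the scores of the $m!$ orderings of the set sum to zero. Let $Y(\mathbf x)$ be the score of $\mathbf x$ in a fresh comparison, and put $Y(\mathbf x)=0$ if $\mathbf x$ repeats an item. The score has *advantage* $\gamma$ if
$$\mathbb E\,Y(x_1,\dots,x_m)\ge\gamma\quad\text{whenever }x_1\succ\dots\succ x_m.\tag{2}$$
For full-ranking feedback we take $Y(\mathbf x)=\mathbb 1\{\text{the answer is }\mathbf x\}-1/m!$. Define
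$$\theta=4^{-m},\qquad\kappa=\gamma(\theta/2)^m,\qquad\eta=\frac{\kappa}{8m^2},\qquad\lambda=\frac{\kappa^2}{16m^2}.$$

Suppose that $M-1$ correctly sorted pivots define $M=2^d$ *cells*, numbered from best to worst, where $d\ge1$. We want the cell $c(x)$ of every item $x$ in a set $X$ of non-pivots. Binary search would spend $d$ verifications per item, and we aim for a constant number.

Each item carries a probability vector $w_x$ on the cells. We call it *heavy* if some cell has weight at least $\theta$, and *light* otherwise. Section A.2 assigns to every light vector a *standard partition* of the cells into consecutive intervals $I_1,\dots,I_m$, each of weight at least $\theta$. At most $Md^{m-1}$ standard partitions exist.

Items with the same standard partition form a group. We verify only $m$ random members of the group, and compare every member against these. The comparisons must be informative for the following reason. A random tuple from the group has mean score zero, whereas a tuple whose $i$-th item lies in $I_i$ has mean score at least $\gamma$. If we pass from the first kind of tuple to the second one coordinate at a time, then at some coordinate the score correlates with the location of the item placed there.

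**Algorithm 2** Locate$(X,\text{pivots})$

1. Make every $x\in X$ active, with $w_x$ uniform.
2. While more than $|X|/d$ items are active, run the following round. All quantities refer to the weights at the start of the round.
   - **(a)** For each active $x$ with $w_x$ heavy, let $h$ be a heaviest cell. With probability $1/d$, verify whether $c(x)=h$. If this is confirmed, deactivate $x$. In all other cases, halve $w_x(h)$ and renormalize.
   - **(b)** Group the active items with light vectors by standard partition. For each group $G$, with partition $I_1,\dots,I_m$:
     - Define $a_i(x,c)=\theta\,\mathbb 1\{c\in I_i\}/w_x(I_i)$.
     - Draw $z_1,\dots,z_m$ independently and uniformly from $G$. Verify whether $c(z_i)\in I_i$, which gives $b_i=a_i(z_i,c(z_i))$.
     - For each $x\in G$ and $i\in[m]$, compute
     $$Z_i(x)=(b_i-\theta)+\theta^{m-i}\,b_1\cdots b_{i-1}\,Y(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_m).$$
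     - For each $x\in G$ and each cell $c$, multiply $w_x(c)$ by $1+\eta\sum_iZ_i(x)(a_i(x,c)-\theta)$.
3. Locate the remaining active items by binary search with verifications.

**Lemma 2.** *Under (2), Locate finds every cell correctly. In expectation it uses at most $2m|X|d/\lambda$ comparisons and $10|X|/\theta+6mMd^{m+1}/\lambda$ verifications.*

The last term is linear in $|X|$ when the cells have suitable polylogarithmic size. Three nested applications with random pivots therefore leave very small cells.

**Lemma 3.** *Under (2), there is an algorithm Split that always returns a correctly ordered partition $B_1\succ B_2\succ\cdots$ of the $n$ items into blocks of size at most $k(n)=O((\log\log\log n)^{m+2})$. In expectation it uses at most $12mn\log(2n)/\lambda$ comparisons and $66n/\theta$ verifications.*

Inside such blocks we can afford to compare every $m$-set.

**Algorithm 3** Weak-Comparison Sort (WCSort)

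1. Run Split, and put $k=k(n)$.
2. For each block $B$:
   - Call Shortlist$(S,k^{-m-1})$ on every $m$-subset $S$ of $B$. Let $F_B$ be the set of rankings of $B$ that agree with all the shortlists.
   - If $F_B\ne\emptyset$, run Fredman's algorithm on $F_B$ for at most $\log|F_B|+2|B|$ verifications, and verify the adjacent pairs of its output.
   - If no ranking of $B$ has been confirmed, sort $B$ by verifications.
3. Concatenate the blocks.

Step 2 costs about $\sum_B\log f(|B|)$ verifications, while the lower bound is $\log f(n)$. These are not obviously comparable, because concatenating $t$-narrow families need not give a $t$-narrow family. The next lemma closes this gap. Its proof uses Split as a combinatorial tool.

**Lemma 4.** *If $q>1/m!$, there is a constant $C$ such that $\frac{\log f(K)}K\le\frac{\log f(n)}n+C$ for all $1\le K\le n$.*

**Theorem 5.** *Let $q=1/m!+\gamma$ with $\gamma>0$. WCSort always returns $\pi$. For all sufficiently large $n$, it uses in expectation at most*
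$$2^{O(m^2)}\,\gamma^{-2}\,n\log n\ \text{ comparisons}\qquad\text{and}\qquad\log f(n)+O(n)\ \text{ verifications},$$
*where the constant in the exponent is absolute.*

Together with Theorem 1, this shows that the optimal number of verifications is $\Theta(n+\log f(n))$ whenever $1/m!<q\le1/(\lfloor m/2\rfloor+1)$. By (1) and [17], this is at most $n\,\alpha(n)^{O(1)}$. The inverse Ackermann function cannot be removed. For example, when $m=4$ and $\frac1{24}<q\le\frac1{23}$, the optimal number is $\Theta(n\log\alpha(n))$.

### 3.2 Winner feedback and other weak feedback

Winner feedback has the score $Y(\mathbf x)=\mathbb 1\{x_1\text{ wins}\}-1/m$. Another score is the Kendall rank correlation between $\mathbf x$ and the returned order. It covers a deterministic ranker that orders 51% of the pairs in every $m$-set correctly, even if it never returns a fully correct order.

**Theorem 6.** *If a known score has advantage $\gamma>0$, then $\pi$ can always be found with the expected number of comparisons in Theorem 5 and with $\log f_{m,m!-1}(n)+O(n)$ expected verifications. Under winner feedback with $q>1/m$, $O(n)$ expected verifications suffice.*

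For winner feedback with $\frac1m<q\le\frac12$, both bounds are optimal by Theorem 1.

## 4 Approximate ranking from a constant number of verifications

**Lower bound.** At or below accuracy $2^{1-m}$, the answers can hide whether each item belongs near the top or near the bottom.

**Proposition 7.** *Let $q\le2^{1-m}$ under full-ranking feedback, or $q\le1/m$ under winner feedback. Any algorithm that makes at most $n/2$ verifications orders at least $n(n-2)/16$ pairs wrongly in expectation on some instance.*

**Upper bound.** Above this threshold, a sample of constant size is enough to predict where the other items lie. A *top set* of a family $F$ is an initial segment of one of its rankings.

**Lemma 8.** *For every $m$ there is a number $v\ge m$ such that, if $t<2^{m-1}$, the top sets of every $t$-narrow family have VC dimension less than $v$. Moreover, $\log f(n)=O(n)$ for such $t$.*

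The second statement gives the $\Theta(n)$ entry in the third row of Table 1.

**Theorem 9.** *Let $q>2^{1-m}$ under full-ranking feedback, or $q>1/m$ under winner feedback. For every fixed $\epsilon>0$, an $\epsilon$-approximate ranking can be found with $O(n)$ comparisons and a number of verifications that does not depend on $n$.*

## 5 List decoding from full-ranking feedback

In this section there are no verifications, and $m$ may grow with $n$.

**Lower bound.** A list of $L$ rankings that contains $\pi$ can be reduced to $\pi$ by $L-1$ verifications. Hence Theorem 1(c) shows that lists of length $\Omega(n)$ are necessary when $m<2t$ and $\delta\le\frac14$.

**Upper bound.** When $m\ge2t$, any $t+1$ distinct rankings can be told apart on a single set of at most $m$ items. One call of Shortlist then discards at least one of them. This lets us run insertion sort while keeping only $t$ rankings. The subroutine Extend, given in Section A.10, inserts a batch of items into a ranking and returns at most $t$ possible results.

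**Algorithm 4** List-Decoding Sort (LDSort)

1. Put $\xi=\delta/(n(t^2+2))$. Divide the items into batches of $\lfloor m/(t+1)\rfloor$, with the last possibly smaller. Let $\mathcal L$ contain only the empty ranking.
2. For each batch $X$:
   - Replace $\mathcal L$ by the union of Extend$(\rho,X,\xi)$ over $\rho\in\mathcal L$.
   - While $|\mathcal L|>t$, take $t+1$ members and a set $S$ of at most $2t$ items on which they all differ. Discard those whose order on $S$ is not in Shortlist$(S,\xi)$.
3. Return $\mathcal L$.

**Theorem 10.** *If $m\ge2t$, LDSort returns at most $t$ rankings, and they include $\pi$ with probability at least $1-\delta$. It uses $O(\frac nm\log\frac n\delta)$ comparisons, with a constant depending only on $q$.*

This also improves the known bound for $q>\frac12$.

**Corollary 11.** *Let $q=\frac12+\Delta$ and $\delta\le\frac14$. If $m\ge4$, then $\pi$ can be found with probability at least $1-\delta$, without verifications, from*
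$$O\Big(\frac nm\log\frac n\delta+\frac1{\Delta^2}\log\frac1\delta\Big)$$
*comparisons. If $m\le3$, then $\Omega(n/\Delta^2)$ comparisons are necessary. The constants are absolute.*

Pairwise comparisons need $\Omega(\Delta^{-2}n\log n)$ samples by Theorem 1(a). For constant $\delta$, passing from two items to four therefore saves a factor $\Omega(\min\{\Delta^{-2},n\log n\})$. No function of $m$ bounds this saving.

## 6 Conclusion

We determined what non-parametric multi-wise comparisons reveal about a ranking at every accuracy. The threshold $\frac12$ for pairs splits into four thresholds. Above chance level, $O(n\log n)$ comparisons are as useful as unlimited comparisons, up to $O(n)$ verifications.

Three questions remain open. First, the constants in Sections 3 and 4 grow quickly with $m$, so these are asymptotic results, and the best dependence on $m$ is unknown. Second, Locate uses the assumption that the $D_S$ are fixed in advance. We do not know whether $O(n\log n)$ comparisons suffice when the errors adapt to the learner. Third, although WCSort is optimal throughout the fourth row of Table 1, we do not know at which accuracy $\log f(n)$ becomes superlinear.

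## References

[1] Alon, N., Kaplan, H., Nivasch, G., Sharir, M., and Smorodinsky, S. (2008). Weak ε-nets and interval chains. *Journal of the ACM*, 55(6).

[2] Bai, X. and Coester, C. (2023). Sorting with predictions. In *Advances in Neural Information Processing Systems*.

[3] Beigel, R. and Gill, J. (1990). Sorting n objects with a k-sorter. *IEEE Transactions on Computers*, 39(5).

[4] Bondy, J. A. (1972). Induced subsets. *Journal of Combinatorial Theory, Series B*, 12.

[5] Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. In *ACM Symposium on Theory of Computing*.

[6] Chen, X., Li, Y., and Mao, J. (2018). A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. In *ACM-SIAM Symposium on Discrete Algorithms*.

[7] Cheong, O., Goaoc, X., and Nicaud, C. (2013). Set systems and families of permutations with small traces. *European Journal of Combinatorics*, 34. arXiv:0912.2979.

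[8] Cibulka, J. and Kynčl, J. (2012). Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *Journal of Combinatorial Theory, Series A*, 119. arXiv:1104.5007.

[9] Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5).

[10] Fredman, M. L. (1976). How good is the information theory bound in sorting? *Theoretical Computer Science*, 1(4).

[11] Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1).

[12] Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. *Journal of Computer and System Sciences*, 28(2).

[13] Gu, Y. and Xu, Y. (2023). Optimal bounds for noisy sorting. In *ACM Symposium on Theory of Computing*.

[14] Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2).

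[15] Meister, M. and Valiant, G. (2018). A data prism: Semi-verified learning in the small-alpha regime. In *Conference on Learning Theory*.

[16] Oettershagen, L. (2026). Top-k on a budget: Adaptive ranking with weak and strong oracles. arXiv:2601.20989.

[17] Raz, R. (2000). VC-dimension of sets of permutations. *Combinatorica*, 20(2).

[18] Ren, W., Liu, J., and Shroff, N. B. (2021). Sample complexity bounds for active ranking from multi-wise comparisons. In *Advances in Neural Information Processing Systems*.

[19] Rivest, R. L., Meyer, A. R., Kleitman, D. J., Winklmann, K., and Spencer, J. (1980). Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20(3).

[20] Saha, A. and Gopalan, A. (2019). Active ranking with subset-wise preferences. In *International Conference on Artificial Intelligence and Statistics*.

[21] Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13.

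# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Let $\pi$ be uniform on a family $F$, and let the instance be determined by $\pi$. Suppose that each $D_S$ has KL divergence at most $c$ bits from a distribution that does not depend on $\pi$. Let $\mathcal T$ be the transcript, including the algorithm's random choices.

Given the past, the next query is independent of $\pi$. Its answer has conditional mutual information with $\pi$ at most $c$ if it is a comparison, and at most $1$ if it is a verification. The chain rule gives
$$I(\pi;\mathcal T)\le cQ+V.\tag{3}$$
By Fano's inequality,
$$cQ+V\ge(1-\delta)\log|F|-1.\tag{4}$$

**(a)** Let $F$ contain all rankings. With probability $\omega=\gamma_+/(1-q_0)$ return the correct answer, and otherwise return a uniform one. A set with $J\le1/q_0$ possible answers then has accuracy at least $\omega+(1-\omega)q_0\ge q$. The $\chi^2$ divergence from the uniform distribution is $\omega^2(J-1)\le2\gamma_+^2/q_0$. This bounds the KL divergence in nats, so (4) holds with $c=3\gamma_+^2/q_0$.

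**(b)** In the *blind instance* of $F$, each $D_S$ is uniform on the answers that are correct for some member of $F$. These distributions do not depend on $\pi$, so $c=0$. If $F$ is $t$-narrow, the accuracy is at least $1/t\ge q$. Apply (4) with $|F|=f(n)$.

**(c)** Let $\pi_0$ be $1\succ\dots\succ n$. For $i\le\lfloor n/2\rfloor$, obtain $\pi_i$ by swapping the pair $\{2i-1,2i\}$. On a set of at most $m$ items, these rankings induce at most $\lfloor m/2\rfloor+1$ orders and at most two winners. Their blind instance therefore has accuracy $q$.

The event that the algorithm outputs $\pi_0$ without verifying pair $i$ has the same probability under $\pi_0$ and $\pi_i$. That probability is at most $\delta$. Under $\pi_0$, each pair is thus verified with probability at least $1-2\delta$. Sum over $i$. □

### A.2 Proof of Lemma 2

Every output cell is verified, so the output is correct. We bound the cost in three steps.

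**Step 1: standard partitions.** Let $w$ be light. Put $J_0=[M]$, and let $J_{l+1}$ be the heavier half of $J_l$. Break all ties by a fixed rule. The interval $J_d$ is a single cell, so it has weight less than $4^{-m}$.

For $0\le i\le m-1$, let $K_i$ be the first $J_l$ of weight at most $4^{-i}$. Each halving keeps at least half of the weight, so $w(K_i)>4^{-i}/2$. For $i\le m-2$, the set $K_i\setminus K_{i+1}$ thus has weight greater than $4^{-i-1}$. It consists of at most two intervals, and the heavier one has weight at least $\theta$.

These $m-1$ intervals and $K_{m-1}$ are disjoint, and each has weight at least $\theta$. List them from left to right and cut $[M]$ after each of the first $m-1$. This is the standard partition of $w$. Every cut is the midpoint of one of $J_0,\dots,J_{d-1}$, and these intervals are determined by the cell $J_d$. So there are at most $Md^{m-1}$ standard partitions.

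**Step 2: progress in a group.** Condition on the past and fix a group $G$. We have $0\le a_i\le1$ and $|Z_i|\le2$. Hence
$$u(x,c)=\eta\sum_iZ_i(x)(a_i(x,c)-\theta)$$
satisfies $|u|\le2m\eta\le\frac12$. Also $\sum_cw_x(c)a_i(x,c)=\theta$. The update therefore keeps $w_x$ a positive probability vector.

Write $a_i(x)=a_i(x,c(x))$, and let $p_i$ be its average over $G$. Put $g(\mathbf x)=\mathbb E\,Y(\mathbf x)$ and $\mathbf z=(z_1,\dots,z_m)$. Let $x$ be uniform on $G$ and independent of $\mathbf z$.

The first term of $Z_i(x)$ contributes $(p_i-\theta)^2$ to $\mathbb E[Z_i(x)(a_i(x)-\theta)]$. The second term does not involve $z_i$, so in its contribution we may rename $x$ as $z_i$. Since
$$\sum_{i=1}^m\theta^{m-i}b_1\cdots b_{i-1}(b_i-\theta)=b_1\cdots b_m-\theta^m,$$
we obtain
$$\sum_i\mathbb E[Z_i(x)(a_i(x)-\theta)]=\sum_i(p_i-\theta)^2+\mathbb E[g(\mathbf z)\,b_1\cdots b_m]-\theta^m\,\mathbb E\,g(\mathbf z).$$

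The last expectation is zero, because $\mathbf z$ is exchangeable and the scores of the orderings of a set sum to zero. If $b_1\cdots b_m\ne0$, then $c(z_i)\in I_i$ for every $i$. In that case $z_1\succ\dots\succ z_m$, and $g(\mathbf z)\ge\gamma$ by (2). The sum is therefore at least
$$\sum_i(p_i-\theta)^2+\gamma\,p_1\cdots p_m.$$
If every $p_i\ge\theta/2$, the second term is at least $\kappa$. Otherwise the first is at least $\theta^2/4\ge\kappa$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we conclude that
$$\sum_{x\in G}\mathbb E\ln\big(1+u(x,c(x))\big)\ge|G|(\eta\kappa-4m^2\eta^2)=\lambda|G|.\tag{5}$$

**Step 3: total cost.** Let $\Psi=\sum_{x\in X}\ln w_x(c(x))$, where inactive items keep their last weights. Initially $\Psi=-|X|d\ln2$, and always $\Psi\le0$.

A *step* is one active item in one round. There are three kinds.

- Light steps raise $\Psi$ by at least $\lambda$ on average, by (5).
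- A heavy step with $h\ne c(x)$ raises $\Psi$ by $-\ln(1-w_x(h)/2)\ge\theta/2$.
- A heavy step with $h=c(x)$ lowers $\Psi$ by at most $\ln2$, and deactivates $x$ with probability $1/d$.

Let $N_1,N_2,N_3$ count these three kinds in any fixed number of initial rounds. Then $\mathbb EN_3\le|X|d$, and hence
$$\lambda\,\mathbb EN_1+\tfrac\theta2\,\mathbb EN_2\le|X|d\ln2+\ln2\cdot\mathbb EN_3\le2|X|d.$$
By monotone convergence, these bounds hold for the whole run. The expected number of comparisons is at most $m\,\mathbb EN_1\le2m|X|d/\lambda$.

Testing membership in an interval of cells takes at most two verifications. Line 2(a) thus uses at most $\frac2d\mathbb E[N_2+N_3]\le(8/\theta+2)|X|$ verifications in expectation, and line 3 uses at most $|X|$. Their sum is at most $10|X|/\theta$.

Since $\lambda\le\theta/2$, the expected number of steps is at most $3|X|d/\lambda$. Each round has more than $|X|/d$ steps, so the expected number of rounds is at most $3d^2/\lambda$. Line 2(b) uses at most $2m\cdot Md^{m-1}$ verifications per round. This gives the remaining term. □

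### A.3 Proof of Lemma 3

We first describe one pass on a set of $N$ items. Put $\ell=\log(2N)$ and $s(N)=48m\ell^{m+2}/\lambda$. If $N\le s(N)$, return the set as one block.

Otherwise, let $M=2^d$ be the largest power of two not exceeding $\lambda N/(6m\ell^{m+1})$. Then
$$8\le M\le N/\ell,\qquad d\le\ell,\qquad s(N)\ge4N\ell/M.$$
Choose $M-1$ distinct random pivots and sort them with at most $Md\le N$ verifications. Run Locate on the other items. The nonempty cells and the single pivots form a correctly ordered partition. If a cell has more than $s(N)$ items, start the pass again.

A restart requires $\lceil s(N)\rceil$ consecutive items that contain no pivot. This has probability at most
$$Ne^{-s(N)(M-1)/N}\le Ne^{-2\ell}\le\tfrac12.$$
By Lemma 2, one attempt uses at most $2mN\ell/\lambda$ comparisons and $10N/\theta+2N\le11N/\theta$ verifications in expectation. The attempts are independent, so the expected cost of the pass is at most twice this.

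Split applies a pass to all the items, then to each resulting block, and then once more to each block. The costs add up to the stated bounds. As $s$ is increasing, the final blocks have size at most $k(n):=s(s(s(n)))=O((\log\log\log n)^{m+2})$. □

### A.4 Proof of Lemma 4

Since $f(K)\le K!$, we may assume that $K$ exceeds a large constant, and in particular that $K\ge m$. Put $k=\lfloor k(K)\rfloor$. Then $k!=(\log K)^{o(1)}$, so $W:=k!\,2^{k!}=K^{o(1)}$.

**Step 1: a common block structure.** Let $F$ be a $t$-narrow family of $f(K)$ rankings of $K$ items. Run Split on its blind instance, with $\pi$ uniform on $F$. By (3) and Lemma 3,
$$H(\pi\mid\mathcal T)\ge\log f(K)-66K/\theta.$$
So some transcript is consistent with a subfamily $F'$ that satisfies $\log|F'|\ge\log f(K)-66K/\theta$.

Split is always correct, so all members of $F'$ share an ordered partition $B_1\succ\dots\succ B_r$ into blocks of size at most $k$. Identify each block of size $j$ with $[j]$. Then $F'$ is a subset of $\Sigma_1\times\dots\times\Sigma_r$, where $\Sigma_i$ is the set of orders of $[\,|B_i|\,]$.

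**Step 2: no large set of orders occurs freely on $m$ blocks.** Put $b=1+\frac1n\log f(n)$. For $j\le k$, call a set $\Gamma$ of orders of $[j]$ *large* if $|\Gamma|>2^{bj}$. We claim that the projection of $F'$ onto $m$ blocks of size $j$ never contains $\Gamma^m$ for a large $\Gamma$.

Suppose it does. On $n$ items, form $\lfloor n/j\rfloor$ consecutive blocks of size $j$. Order each block by any member of $\Gamma$, and put the remaining items last in a fixed order.

An $m$-set $S$ meets at most $m$ of these blocks. The number of orders induced on $S$ is the product, over those blocks, of the number of orders that $\Gamma$ induces on the part of $S$ in the block. The family $F'$ induces at least this many orders on a corresponding set of at most $m$ items. The product is therefore at most $t$, and the new family is $t$-narrow. Its size is
$$|\Gamma|^{\lfloor n/j\rfloor}\ge|\Gamma|^{n/j}/k!>2^{bn}/k!\ge f(n),$$
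since $k!\le2^n$. This contradicts the definition of $f(n)$.

**Step 3: counting.** Let $A\subseteq\Sigma_1\times\dots\times\Sigma_i$ be nonempty. For a large $\Gamma$, let $\mu_\Gamma(A)$ be the largest number of coordinates on which the projection of $A$ contains the full Cartesian power of $\Gamma$. Put $\mu(A)=\sum_{\Gamma\text{ large}}\mu_\Gamma(A)$. We prove by induction on $i$ that
$$|A|\le2^{b(|B_1|+\dots+|B_i|)}(1+iW)^{\mu(A)}.\tag{6}$$

The case $i=0$ is trivial. For $i\ge1$, let $A'$ be the projection of $A$ onto the first $i-1$ coordinates, so that $\mu(A')\le\mu(A)$. The *fiber* of $y\in A'$ is $\{\sigma:(y,\sigma)\in A\}$. Let $A_\Gamma$ be the set of $y$ whose fiber equals $\Gamma$. Then
$$|A|\le2^{b|B_i|}|A'|+\sum_{\text{large }\Gamma\subseteq\Sigma_i}|\Gamma|\,|A_\Gamma|.$$
If $A_\Gamma$ is nonempty, every power of $\Gamma$ in a projection of $A_\Gamma$ extends to coordinate $i$ in $A$. Hence $\mu(A_\Gamma)\le\mu(A)-1$. Also $\sum_{\Gamma\subseteq\Sigma_i}|\Gamma|\le W$.

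If $\mu(A)=0$, there is no large fiber, and (6) follows from the bound for $A'$. Otherwise it follows from the induction hypothesis and $a^\mu+Wa^{\mu-1}\le(a+W)^\mu$, with $a=1+(i-1)W$ and $\mu=\mu(A)$.

By Step 2, $\mu(F')\le mk2^{k!}=K^{o(1)}$. So (6) gives $\log|F'|\le bK+K$ for large $K$. Together with Step 1, this yields
$$\frac{\log f(K)}K\le\frac{\log f(n)}n+2+\frac{66}\theta.\qquad\square$$

### A.5 Proof of Theorem 5

**Correctness.** Split is always correct, and the order of every block is verified.

**Sample complexity.** Split uses at most $12mn\log(2n)/\lambda$ comparisons in expectation, and $1/\lambda=2^{O(m^2)}\gamma^{-2}$. The blocks contain at most $nk^{m-1}$ sets of size $m$, and each costs $O(\log k)$ comparisons. This adds $o(n\log n)$.

Each $F_B$ is $t$-narrow, so $|F_B|\le f(|B|)$. It contains the true order of $B$ except with probability at most $k^m\cdot k^{-m-1}=1/k$. The fallback sort takes at most $|B|^2\le k|B|$ verifications. Block $B$ therefore uses at most $\log f(|B|)+4|B|$ verifications in expectation. By Lemma 4, the sum over all blocks is at most $\log f(n)+(C+4)n$. Split adds $O(n)$. □

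### A.6 Proof of Theorem 6

Split uses only (2), so it is enough to replace Shortlist. Compare $S$ a total of $\lceil2\gamma^{-2}\ln(1/\xi)\rceil$ times, and keep the orders of $S$ whose average score on these answers is positive. By Hoeffding's inequality, the true order is kept with probability at least $1-\xi$. The $m!$ averages sum to zero, so at most $m!-1$ orders are kept. The proof of Theorem 5 now applies with $t=m!-1$.

For the winner score, the average depends only on the first item of the order. So every $m$-subset of $B$ has an item that comes first in that subset under no member of $F_B$. It follows that in any $R\subseteq B$, at most $m-1$ items can come first, since $m$ such items would form a subset violating the previous sentence. Choosing the items from the top down gives $|F_B|\le(m-1)^{|B|}$. Hence $\sum_B\log|F_B|=O(n)$, where the sum is over blocks with $F_B\neq\emptyset$. □

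### A.7 Proof of Proposition 7

Draw independent fair bits $\beta_1,\dots,\beta_n$. For $i<j$, let $i\succ j$ exactly when $\beta_i=1$. This is a ranking, in which each item lies above all items with larger labels or below all of them.

The order on a set is determined by the bits of all its items except the one with the largest label. At most $2^{m-1}$ orders therefore occur on a set of at most $m$ items. For full-ranking feedback we use the blind instance, and for winner feedback we use uniform answers. In both cases the accuracy is $q$, and the comparisons are independent of the bits.

A verification reveals one bit. At the end, at least $n/2$ bits are unrevealed and remain fair given the transcript. Each pair of the corresponding items is ordered wrongly with probability $\frac12$. There are at least $\frac12\cdot\frac n2(\frac n2-1)$ such pairs. □

### A.8 Proof of Lemma 8

Suppose that the top sets of $F$ shatter a set of $v$ items. Color each of its $m$-subsets $\{y_1<\dots<y_m\}$ by the set of permutations $\sigma$ for which some member of $F$ has $y_{\sigma(1)}\succ\dots\succ y_{\sigma(m)}$. Here $<$ is the order of the labels. If $v$ is large in terms of $m$, Ramsey's theorem gives items
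$$a_1<b_1<\dots<a_L<b_L,\qquad L=m^4,$$
all of whose $m$-subsets have the same color.

Some member of $F$ ranks every $a_i$ above every $b_j$. Two applications of the Erdős–Szekeres theorem give $m$ indices along which both the $a_i$ and the $b_i$ are monotone in this ranking. Renumber these indices $1,\dots,m$.

For $T\subseteq[m]$, take $y_i=a_i$ if $i\in T$, and $y_i=b_i$ otherwise. The resulting permutation lists $T$ monotonically and then its complement monotonically. The two directions do not depend on $T$. All these permutations belong to the common color, and we count them in two cases.

- If the directions agree, then $m+1$ choices of $T$ give the same monotone permutation. Any other $T$ can be read off from the unique break in monotonicity. This gives $2^m-m\ge2^{m-1}$ permutations.
- If the directions differ, each permutation arises from two sets $T$, because its turning element can belong to either part. This gives $2^{m-1}$ permutations.

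Both cases contradict $t<2^{m-1}$.

By Sauer's lemma [21], a $t$-narrow family on $n$ items thus has at most $(n+1)^v$ top sets. A ranking is determined by its top half and the orders inside the two halves, and restrictions of $t$-narrow families are $t$-narrow. Hence
$$f(n)\le(n+1)^v f(\lfloor n/2\rfloor)f(\lceil n/2\rceil),$$
which gives $\log f(n)=O(n)$. □

### A.9 Proof of Theorem 9

We use the one-inclusion theorem [14]. For every $H\subseteq\{0,1\}^L$ of VC dimension at most $v$, there is a rule that predicts any given coordinate of an unknown $h\in H$ from its other coordinates. For each $h\in H$, the rule is wrong on at most $v$ of the $L$ coordinates.

**Algorithm.** Draw $P$ pivots and a sequence of $K$ training items, all independently and uniformly. Sort them together by verifications. Then process each item $x$ as follows.

Insert $x$ at a uniform position in the training sequence. Call Shortlist with error $\xi$ on every $m$-subset of the items in the resulting sequence. For winner feedback, use the version in Section A.6. Let $F_x$ be the set of rankings of these items that agree with all the shortlists. Let $H_x\subseteq\{0,1\}^{K+1}$ consist of the indicator vectors of its top sets.

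Under full-ranking feedback, $q>2^{1-m}$ gives $t<2^{m-1}$, so $H_x$ has VC dimension less than $v$ by Lemma 8. Under winner feedback the dimension is less than $m\le v$, since shattering an $m$-set would let each of its items come first.

For each pivot $p$, give an item $y$ the label $\mathbb 1\{y\succeq p\}$. The training labels are known. Predict the label of $x$ by the rule for $H_x$, and predict $0$ if the rule is undefined. Let $\hat u(x)$ be the average of the $P$ predictions. Output the items in decreasing order of $\hat u$.

**Analysis.** Let $x$ be uniform. The sequence of $K+1$ items is then i.i.d., and the position of $x$ is independent of the sequence, the shortlists and the pivots. If every shortlist contains the true order, the true label vector lies in $H_x$. Each prediction is therefore wrong with probability at most
$$\zeta=\frac v{K+1}+(K+1)^m\xi.$$

Let $u(x)=|\{y:x\succeq y\}|/n$ and $e(x)=|\hat u(x)-u(x)|$. Given $x$, the average of its true labels has mean $u(x)$ and variance at most $1/(4P)$. So $\mathbb E\,e(x)\le\zeta+1/(2\sqrt P)$.

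A wrongly ordered pair satisfies $|u(x)-u(y)|\le2\max\{e(x),e(y)\}$. Charge it to the item with the larger error. The values of $u$ are distinct multiples of $1/n$, so $x$ is charged at most $4n\,e(x)$ times. The expected number of wrong pairs is thus at most $4n^2(\zeta+1/(2\sqrt P))$.

Choose $P$ and $K$ large and then $\xi$ small, all independently of $n$, so that this is at most $\epsilon n^2$. The algorithm then uses $O(1)$ verifications in total and $O(1)$ comparisons per item. □

Verifying every label directly gives $\zeta=0$ at the cost of $Pn$ verifications. This is the upper bound in the $\Theta(n)$ entries of the last column of Table 1.

### A.10 Proof of Theorem 10

Put $r=t+1$, $\epsilon_0=1/(8r^3)$ and $T=\lceil32r^6\ln(n/\xi)\rceil$. The subroutine Extend$(\rho,X,\xi)$ has two stages. A *gap* of $\rho$ is a position where an item can be inserted. There are at most $n$ gaps.

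**Stage 1: at most $t$ candidate gaps per item.** If $\rho$ has at most $t$ gaps, all of them are candidates. Otherwise, each $x\in X$ keeps a count $e_x(g)$ of *strikes* on each gap $g$, initially zero. Define
$$\Phi_x=\sum_A2^{-\sum_{g\in A}e_x(g)},$$
where $A$ ranges over the sets of $r$ gaps. We run $T$ rounds of the following procedure.

For each $x$, consider a random $A$ with probability proportional to its term in $\Phi_x$. The masses $p(g)=\mathbb P\{g\in A\}$ are at most $1$ and sum to $r$. Scan the gaps and close an interval as soon as its mass reaches $1/r$, until $r-1$ intervals have been closed. Each has mass less than $1+1/r$. The remaining mass therefore exceeds $r-(r-1)(1+1/r)=1/r$, and we obtain $r$ intervals of mass at least $1/r$. Each of them meets $A$ with probability at least $1/r^2$.

The *pivots* of $x$ are the $t$ items of $\rho$ that separate these intervals. Make one call of Shortlist, with error $\epsilon_0$, on $X$ together with all the pivots. This set has at most $r|X|\le m$ items. A returned order *names* interval $j+1$ for $x$ if it puts exactly $j$ pivots of $x$ above $x$. At most $t$ orders are returned, so some interval is not named. For each $x$, strike every gap in one such interval.

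Each round multiplies $\Phi_x$ by at most $1-1/(2r^2)$. Since $T\ge4r^3\ln n$, at the end
$$\Phi_x\le n^re^{-T/(2r^2)}\le e^{-T/(4r^2)}.$$
Any $r$ gaps thus carry more than $T/(4r^2)$ strikes in total. Declare a gap a candidate for $x$ if it has at most $T/(4r^3)=2\epsilon_0T$ strikes. There are at most $t$ candidates.

If $\rho$ is correct, the true gap of an item is struck only when Shortlist misses the true order. Given the past, this has probability at most $\epsilon_0$ in each round. By the Azuma–Hoeffding inequality, all true gaps are candidates except with probability $e^{-2\epsilon_0^2T}\le\xi$.

**Stage 2: at most $t$ extensions.** If some item has no candidate, return nothing. Otherwise, choose for each $x$ one item of $\rho$ between each two consecutive candidates. Call Shortlist, with error $\xi$, on $X$ together with these items. Each returned order names one candidate for every $x$, and also orders the items sent to the same gap. Return the resulting extensions of $\rho$. There are at most $t$ of them. If $\rho$ is correct, the two stages lose its true extension with probability at most $2\xi$.

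**Pruning.** Given $t+1$ distinct rankings, repeatedly choose a pair of items that separates two rankings not yet separated. Each choice increases the number of classes of rankings, so $t$ pairs suffice. The set $S$ in LDSort therefore exists, and each call discards at least one ranking. At most $t^2$ calls are needed per batch.

**Correctness and sample complexity.** Each batch loses the true ranking with probability at most $(t^2+2)\xi=\delta/n$. A union bound proves correctness. There are $O(n/m)$ batches, and each uses $O(\log\frac n\delta)$ comparisons, with constants depending only on $q$. □

### A.11 Proof of Corollary 11

**Upper bound.** The instance also has accuracy $\frac12$, for which $t=2$ and $m\ge2t$. Run LDSort with this accuracy and error $\delta/2$. Its cost does not depend on $\Delta$. If two rankings remain, compare a pair on which they differ $O(\Delta^{-2}\log\frac1\delta)$ times and follow the majority. By Hoeffding's inequality, this errs with probability at most $\delta/2$.

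**Lower bound.** Start from $1\succ\dots\succ n$, and swap each pair $\{2i-1,2i\}$ independently with probability $\frac12$. A set of at most three items contains at most one such pair. If it contains none, answer correctly. Otherwise, answer correctly with probability $\frac12+\Delta$, and swap that pair with the remaining probability.

In the first case the answer does not depend on $\pi$. In the second case it has KL divergence at most $6\Delta^2$ bits from the uniform distribution on the two possible orders. By (4) with $V=0$,
$$6\Delta^2Q\ge(1-\delta)\lfloor n/2\rfloor-1.\qquad\square$$
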